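# Convex Losses for Constrained Multiclass and Sequential Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers and treatment policies are often confined to a class that excludes the Bayes rule. A surrogate loss is *second-best consistent* if minimizing it under any such constraint on the predictions returns the best feasible rule. The binary hinge loss has this property. We determine whether a convex loss can have it with more labels or more stages.

For one stage and $K$ labels, we construct a piecewise-linear convex loss with argmax decoding that is second-best consistent for arbitrary costs. It uses $2K-2$ scores. For $K\ge3$ this is the exact minimum among label-symmetric losses: with fewer scores, the excess risk of the learned rule can be $\Omega(\log K)$ times that of the best feasible rule.

For sequential decisions, no convex loss is second-best consistent, whatever its dimension. The best achievable factor equals the number of terminal decision nodes. It is therefore exactly $T$ for a cascade with $T$ exits, and exactly $K^{T-1}$ for a $T$-stage treatment regime with $K$ treatments per stage.

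## 1 Introduction

Interpretability, fairness and budget requirements restrict the decisions that a classifier may make. The goal of learning is then the best feasible rule, or *second best*. In practice one minimizes a convex surrogate of real-valued scores and decodes the scores into decisions. Classical calibration theory justifies this when the scores are unrestricted (Bartlett et al., 2006; Tewari and Bartlett, 2007).

Under constraints the surrogate must do more. Every feasible rule makes mistakes, so the surrogate must weigh different mistakes against each other correctly. Kitagawa, Sakaguchi and Tetenov (2021) showed that, for two labels, the hinge loss does so and is the only margin loss that does.

The natural extension fails with three labels. Consider the expected cost of a probability vector, decoded by its largest entry. Predicting label 3 forces a surrogate loss of $1/3$ under the costs $(0,0,1)$, and of $1/2$ under the costs $(0,1,1)$. The true cost is $1$ in both cases. To our knowledge, it was not known whether any convex loss avoids such distortions beyond the binary, single-stage case.

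We answer this question in two models. In the single-stage model, one of $K$ labels is chosen from the features. In the sequential model, routing decisions lead to one of several classifiers, and information accumulates along the way.

### 1.1 Main Contributions

- We construct a convex multiclass loss that is second-best consistent for every constraint and every cost distribution. Its calibration bound relative to the constrained class is linear with constant one (Theorem 1).

- For a sequential problem with $N$ terminal nodes, we construct a jointly convex loss whose minimizers have at most $N$ times the excess risk of the best feasible policy (Theorem 2). No convex surrogate achieves a smaller factor (Theorem 3).

- We show that auxiliary scores are necessary when $K\ge3$. No convex loss with $K-1$ scores is second-best consistent, and label-symmetric losses need exactly $2K-2$ (Theorem 4). With between $K-1$ and $2K-3$ scores, their optimal factor is $\Theta(\log K)$ (Theorem 4 and Proposition 1).

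### 1.2 Related Work

The closest work is Kitagawa et al. (2021). We adopt their criterion, in which the constraint applies to the decoded rule and the scores are otherwise free. Restricting the scores themselves, for instance to linear functions, is a different problem (Ben-David et al., 2012). Guarantees for that problem assume realizability (Long and Servedio, 2013) or involve minimizability gaps (Awasthi et al., 2022). Nguyen et al. (2009) and Duchi et al. (2018) characterize the losses that are consistent when a quantizer is learned with the classifier. In their setting, every labeling of the quantizer's cells is feasible. Without constraints, the zero-one loss needs exactly $K-1$ scores (Ramaswamy and Agarwal, 2016).

For treatment regimes, Laha et al. (2024, 2025) prove that broad families of smooth convex surrogates are inconsistent even without constraints, and they propose nonconvex ones. Liu et al. (2026) prove an unconstrained calibration bound for a nonconvex cascade loss. Our proof of Theorem 2 uses their technique of matching the terminal losses' Bayes risks to the target's and propagating the comparison backward through value functions. We also use the sequence-form representation of policies (von Stengel, 1996) and the greedy formula for linear optimization over a permutohedron (Edmonds, 1970).

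### 1.3 Notation

We write $[K]=\{1,\dots,K\}$, $[x]_+=\max(x,0)$ and $H_k=\sum_{i=1}^k 1/i$. The standard basis vectors are $e_z$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of $I$. For $s\in\mathbb R^K$, let $s(I)=\sum_{i\in I}s_i$ and $\operatorname{osc}(s)=\max_i s_i-\min_i s_i$. The subspace of vectors summing to zero is $\mathbb R_0^K$. Argmax decoders break ties toward the smallest index.

## 2 Constrained Classification

### 2.1 Single-Stage and Sequential Models

**Definition 1 (Single-stage model).** An instance is a joint law of a feature $X$ and an integrable cost vector $C\in\mathbb R^K$. A policy is a measurable map $\pi$ from features to $[K]$. Its risk is $\mathcal R(\pi)=\mathbb E[C_{\pi(X)}]$.

Classification with the zero-one loss is the case $C=\mathbf 1-e_Y$.

**Definition 2 (Sequential model).** Fix a finite rooted tree. Each internal node is a *routing node* and selects one of its children. Each leaf $\omega$ is a *terminal node* and selects a label $z\in[K_\omega]$, where $K_\omega\ge2$, at cost $C_{\omega,z}$. Node $n$ observes a feature $X_n$ that determines the feature of its parent.

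An instance is a joint law of the features and the integrable costs. A policy specifies a measurable decision $\pi_n(X_n)$ at every node. Its risk $\mathcal R(\pi)$ is the expected cost of the label chosen at the terminal node that it reaches.

Let $N$ be the number of terminal nodes, and $N_n$ the number in the subtree rooted at $n$. The single-stage model has $N=1$. A cascade with $T$ exits, whose components see all features collected so far, has $N=T$.

A $T$-stage treatment regime with $K$ treatments per stage has $N=K^{T-1}$. Here $X_n$ is the potential covariate history under the treatments leading to $n$. The vector $C$ holds the inverse-propensity-weighted cost at the observed treatment sequence and is zero elsewhere.

In both models, $\mathcal R^*$ is the smallest risk over all policies, and $\mathcal E(\pi)=\mathcal R(\pi)-\mathcal R^*$ is the excess risk.

### 2.2 The Target: Second-Best Consistency

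A *convex surrogate* consists of three objects:

1. A convex set $U\subseteq\mathbb R^d$ of score vectors, with one block of coordinates per node.
2. A real-valued loss $S(p,c)$ that, for each cost vector $c$, is convex and bounded below in $p\in U$.
3. A decoder $\psi$ that maps each block to a decision at its node. The set of blocks decoded to a given decision, called its *cell*, is convex.

The third requirement holds for the argmax of any affine function of the scores.

A *score function* $f$ is bounded, measurable and $U$-valued, and its block at node $n$ depends only on $X_n$. It induces the policy $\psi f$ and has surrogate risk $\mathcal R^S(f)=\mathbb E[S(f,C)]$. We require every policy to be induced by some score function. For a class $\Pi$ of policies, let $\mathcal F_\Pi=\{f:\psi f\in\Pi\}$.

**Definition 3 (Second-best ratio).** A surrogate has *ratio* $\kappa\in[1,\infty)$ if, for every instance, every nonempty $\Pi$ and every sequence $f_i\in\mathcal F_\Pi$,
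$$
\mathcal R^S(f_i)\to\inf_{\mathcal F_\Pi}\mathcal R^S
\quad\Longrightarrow\quad
\limsup_i\,\mathcal E(\psi f_i)\le\kappa\inf_{\pi\in\Pi}\mathcal E(\pi).
$$
It is *second-best consistent* if it has ratio $1$.

Our upper bounds hold for all instances. Our lower bounds use only finitely supported ones.

## 3 Main Results

**Permutohedral hinge loss.** Our losses share one building block. It takes decision scores $v\in\mathbb R^K_0$, auxiliary scores $u\in\mathbb R^K_0$ and a weight $w\in\mathbb R$. Put $s=u+\frac wK\mathbf 1$ and define
$$
\xi(w,v,u)=\max_{\emptyset\ne I\subsetneq[K]}\ \max_{j\notin I}
\Big[s(I)-|I|(K-|I|)-\min\Big\{w,\ \sum_{i\in I}(v_i-v_j)\Big\}\Big]_+ ,
$$
$$
\ell(w,v,u;c)=\langle c,s\rangle+\operatorname{osc}(c)\,\xi(w,v,u). \tag{1}
$$
The predicted label is $\arg\max_z v_z$.

The loss is a maximum of affine functions of $(w,v,u)$, so it is jointly convex. It can be evaluated in $O(K^2)$ time: for fixed $j$ and $|I|$, the best set $I$ collects the largest entries of either $s$ or $s-v$ outside coordinate $j$.

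The design is geometric. Let $A$ be the convex hull of the permutations of $(K-1,K-3,\dots,1-K)$. For $w\in[0,1]$, as $v$ ranges over vectors whose $z$-th entry is largest, the unpenalized values of $s$ form the translate $A+we_z$. All labels thus receive translates of one set, and the contribution of that set cancels when two policies are compared.

### 3.1 A Second-Best Consistent Loss for the Single-Stage Model

**Theorem 1 (Calibration relative to any class).** Let $S((v,u),c)=\ell(1,v,u;c)$. For every single-stage instance, every class $\Pi$ and every $f\in\mathcal F_\Pi$,
$$
\mathcal R(\psi f)-\inf_{\pi\in\Pi}\mathcal R(\pi)\ \le\ \mathcal R^S(f)-\inf_{\mathcal F_\Pi}\mathcal R^S .
$$
In particular, $S$ is second-best consistent.

The theorem makes no assumption on $\Pi$ or on the noise. Since costs may be signed and unbounded, it also covers policy learning with $K$ treatments. The proof is in Appendix A.

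### 3.2 An Optimal Loss for the Sequential Model

Each routing node $n$ outputs one score $a_m\in\mathbb R$ per child $m$ and selects the child with the largest score. Set $w_m=N_ma_m$ and $w_{\rm root}=1$. Each terminal node $\omega$ outputs a pair $(v_\omega,u_\omega)$. With $m$ ranging over the children of $n$, let
$$
\zeta_n=\Big|\sum_m w_m-w_n\Big|+2\sum_m[-w_m]_+ ,
\qquad
b_n(c)=\sum_{\omega\text{ below }n}\|c_\omega\|_\infty .
$$
The sequential loss is
$$
S=\sum_{\omega\text{ terminal}}\ell(w_\omega,v_\omega,u_\omega;c_\omega)+\sum_{n\text{ routing}}b_n(c)\,\zeta_n . \tag{2}
$$
It is jointly convex in all scores. For treatment regimes, every term off the observed path vanishes, so (2) can be computed from one trajectory.

**Theorem 2 (Upper bound).** For the loss (2), every sequential instance, every class $\Pi$ and every $f\in\mathcal F_\Pi$,
$$
\mathcal E(\psi f)\ \le\ N\Big(\inf_{\pi\in\Pi}\mathcal E(\pi)+\mathcal R^S(f)-\inf_{\mathcal F_\Pi}\mathcal R^S\Big).
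$$
In particular, (2) has ratio $N$.

No other choice of loss, decoder or dimension improves this factor.

**Theorem 3 (Lower bound).** If a convex surrogate for a tree with $N$ terminal nodes has ratio $\kappa$, then $\kappa\ge N$.

Hence a second-best consistent convex surrogate exists if and only if $N=1$.

The obstruction comes from terminal nodes that a policy does not visit. Mistakes there must be almost free. Averaging the scores of $N$ policies with different destinations then discounts a mistake at the destination by a factor of $N$. Appendix B proves both theorems.

## 4 The Number of Scores

Theorem 1 uses $2K-2$ scores, twice as many as unconstrained classification needs. We now show that additional scores cannot be avoided.

Consider the single-stage zero-one loss and write $S_y(p)=S(p,\mathbf 1-e_y)$. Call a surrogate *label-symmetric* if the permutations $\sigma$ of $[K]$ have a linear action $\rho$ on $\mathbb R^d$ such that:

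- $\rho_\sigma U=U$ and $S_{\sigma(y)}(\rho_\sigma p)=S_y(p)$;
- $\psi(p)=\arg\max_z v_z(p)$ for a linear map $v:\mathbb R^d\to\mathbb R^K_0$ with $v_{\sigma(z)}(\rho_\sigma p)=v_z(p)$.

The loss of Theorem 1 is label-symmetric.

**Theorem 4 (Dimension lower bounds).** Let $K\ge3$, and let a convex surrogate with $d$ scores have ratio $\kappa$ for the zero-one loss.

1. If $d\le K-1$, then $\kappa>1$.
2. If the surrogate is label-symmetric and $d<2K-2$, then
$$\kappa\ge\frac{K}{2(K-1)}H_{K-1}>1 .$$

The second part rules out the multinomial logistic loss, convex one-versus-all losses, and the hinge losses of Weston and Watkins (1999), Crammer and Singer (2001) and Lee et al. (2004). Together with Theorem 1, it shows that the minimum dimension of a second-best consistent label-symmetric surrogate is $2K-2$.

The next result shows that the ratio bound is tight up to a factor of two. It also shows that the symmetry assumption cannot be dropped.

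**Proposition 1 (Losses with fewer scores).**

1. For every $K\ge2$, some label-symmetric convex surrogate with $K-1$ scores has ratio $H_{K-1}$.
2. For $K=3$, some convex surrogate with three scores is second-best consistent.

The proofs are in Appendix C.

## 5 Conclusion

The second-best consistency of the binary hinge loss extends to any number of labels once auxiliary scores are added. It does not extend to sequential decisions, where the optimal ratio equals the number of terminal nodes.

These results have limitations. They concern population risks, and restricting the scores to a subclass of $\mathcal F_\Pi$ adds an approximation error to Theorems 1 and 2. The set $\mathcal F_\Pi$ need not be convex, so we do not claim an efficient algorithm for every constraint. Finally, for $K\ge4$ and without label symmetry, we show only that the minimum dimension lies between $K$ and $2K-2$.

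## Appendix A: Proofs for the Single-Stage Model

We first give a criterion for the ratio that applies to both models. We then compute the conditional risk of (1) and prove Theorem 1.

### A.1 A Criterion for the Ratio

Define the *surrogate excess* of a policy by
$$
\Delta(\pi)=\inf_{f:\,\psi f=\pi}\mathcal R^S(f)-\inf_f\mathcal R^S(f).
$$
A *disjoint mixture* of two instances draws one of them at random and reveals the draw to every node.

**Lemma 1 (Two-sided comparison).** Consider the condition
$$
\lambda\,\mathcal E(\pi)\le\Delta(\pi)\le\kappa\lambda\,\mathcal E(\pi)\quad\text{for all }\pi. \tag{3}
$$

1. If (3) holds on every instance for some $\lambda>0$, then the surrogate has ratio $\kappa$.
2. Let $\mathcal P$ be a family of finitely supported instances that is closed under disjoint mixtures and on which $\mathcal E$ is not identically zero. If the surrogate has ratio $\kappa$ on $\mathcal P$, then (3) holds throughout $\mathcal P$ with a single $\lambda>0$.

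*Proof.* **Part 1.** Along a minimizing sequence in $\mathcal F_\Pi$,
$$
\lambda\mathcal E(\psi f_i)\le\mathcal R^S(f_i)-\inf_f\mathcal R^S(f)\ \longrightarrow\ \inf_\Pi\Delta\le\kappa\lambda\inf_\Pi\mathcal E .
$$

**Part 2.** A finitely supported instance has finitely many policies, so one of them has $\Delta=0$. Taking $\Pi$ to be the class of all policies shows that $\Delta(\pi)=0$ implies $\mathcal E(\pi)=0$.

Take two instances in $\mathcal P$. Let $\pi,\pi'$ be policies for them with positive surrogate excess, and let $\pi_0,\pi_0'$ be policies with zero surrogate excess. Mix the instances disjointly with weights $t$ and $1-t$, chosen so that $t\Delta(\pi)=(1-t)\Delta(\pi')$.

Both $\Delta$ and $\mathcal E$ are weighted sums over the two components. Hence $(\pi,\pi'_0)$ minimizes $\Delta$ over the class $\{(\pi,\pi_0'),(\pi_0,\pi')\}$. Definition 3 gives $t\mathcal E(\pi)\le\kappa(1-t)\mathcal E(\pi')$, that is,
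$$
\frac{\mathcal E(\pi)}{\Delta(\pi)}\le\kappa\,\frac{\mathcal E(\pi')}{\Delta(\pi')}.
$$
The supremum of these quotients is therefore finite, and it is positive because $\mathcal E\not\equiv0$. Its reciprocal $\lambda$ satisfies (3). ∎

### A.2 The Conditional Risk of Each Label

For $\mu\in\mathbb R^K$, let $G(\mu)=-\sum_{i<j}|\mu_i-\mu_j|$.

**Lemma 2 (Conditional risk).** Let $\mu\in\mathbb R^K$, $\theta\ge\operatorname{osc}(\mu)$, $z\in[K]$ and $w\in\mathbb R$. If $v_z=\max_iv_i$, then
$$
\langle\mu,s\rangle+\theta\,\xi(w,v,u)\ \ge\ G(\mu)+w\mu_z . \tag{4}
$$
If $w\in[0,1]$, equality is attained at a pair $(v,u)$ with $v_z=\max_iv_i$. This pair depends only on $w$, $z$ and a permutation that sorts $\mu$.

*Proof.* By symmetry, assume $\mu_1\le\dots\le\mu_K$. Put $\delta_k=\mu_{k+1}-\mu_k\ge0$.

**Part 1: The inequality.** For every $k<K$,
$$
s([k])\le k(K-k)+w\,\mathbb 1\{z\le k\}+\xi .
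$$
If $z\le k$, this holds because the minimum inside $\xi$ is at most $w$. If $z>k$, take $j=z$, for which $\sum_{i\le k}(v_i-v_z)\le0$.

Since $s([K])=w$, summation by parts gives
$$
\langle\mu,s\rangle=w\mu_K-\sum_{k<K}\delta_k\,s([k])
\ \ge\ w\mu_z-\sum_{k<K}\delta_k\,k(K-k)-\operatorname{osc}(\mu)\,\xi .
$$
The last sum equals $-G(\mu)$, because exactly $k(K-k)$ pairs $i<j$ span the gap $\delta_k$. This proves (4).

**Part 2: Attainment.** Let $\alpha_i=K+1-2i=\sum_j\operatorname{sign}(j-i)$. Choose
$$
s=\alpha+we_z,\qquad v=\tfrac wz\mathbf 1_{[z]}-\tfrac wK\mathbf 1 .
$$
Then $v_z$ is maximal and $\langle\mu,s\rangle=G(\mu)+w\mu_z$. It remains to show that $\xi=0$.

Let $\iota(I)$ count the pairs $j'<i$ with $j'\notin I$ and $i\in I$. Then $\alpha(I)=|I|(K-|I|)-2\iota(I)$. For every nonempty $I$ and every $j\notin I$, we must therefore check that
$$
L:=w\,\mathbb 1\{z\in I\}-2\iota(I)\ \le\ \min\{w,M\},\qquad\text{where } M:=\sum_{i\in I}(v_i-v_j).
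$$
Clearly $L\le w$. We compare $L$ with $M$ in two cases.

*Case 1: $j>z$.* Here $M=\frac wz|I\cap[z]|\ge0$. If $[z]\subseteq I$, then $M=w\ge L$. Otherwise $z\notin I$ or $\iota(I)\ge1$, and so $L\le0\le M$.

*Case 2: $j\le z$.* Here $M=-\frac wz|I\setminus[z]|\ge-|I\setminus[z]|$. Every $i\in I$ with $i\ge z$ exceeds $j$, so $\iota(I)\ge|I\setminus[z]|+\mathbb 1\{z\in I\}$. Thus $L\le-|I\setminus[z]|\le M$. ∎

### A.3 Proof of Theorem 1

Let $\mu=\mathbb E[C\mid X]$ and $\theta=\mathbb E[\operatorname{osc}(C)\mid X]$. Jensen's inequality gives $\theta\ge\operatorname{osc}(\mu)$. Conditioning on $X$ and applying (4) with $w=1$, we obtain
$$
\mathcal R^S(f)\ge\mathbb E[G(\mu)]+\mathcal R(\psi f).
$$

Conversely, fix $\pi$. At each feature value, use the equality pair of Lemma 2 for $z=\pi(X)$, with the lexicographically first sorting permutation. This defines a measurable function with finitely many values. Adding $\tau(e_z-\mathbf 1/K)$ to $v$, where $\tau>0$, makes it induce $\pi$ and raises $\xi$ by at most $K\tau$. Letting $\tau\downarrow0$ gives
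$$
\inf_{f:\,\psi f=\pi}\mathcal R^S(f)=\mathbb E[G(\mu)]+\mathcal R(\pi).
$$
The first term does not depend on $\pi$. Taking the infimum over $\Pi$ and subtracting proves the theorem. ∎

## Appendix B: Proofs for the Sequential Model

### B.1 Value Functions

At a terminal node, let
$$
\mu_\omega=\mathbb E[C_\omega\mid X_\omega],\qquad V^\pi_\omega=\mu_{\omega,\pi_\omega},\qquad V^*_\omega=\min_z\mu_{\omega,z}.
$$
At a routing node $n$ with children $m$, let
$$
Q^\pi_m=\mathbb E[V_m^\pi\mid X_n],\quad Q^*_m=\mathbb E[V_m^*\mid X_n],\quad V_n^\pi=Q^\pi_{\pi_n},\quad V_n^*=\min_mQ^*_m .
$$
The features are nested, so the tower property gives $\mathcal R(\pi)=\mathbb E[V^\pi_{\rm root}]$. By induction, $V_n^\pi\ge V_n^*$, with equality for the policy that attains each minimum. Hence $\mathcal R^*=\mathbb E[V^*_{\rm root}]$.

At a routing node, all four quantities above are bounded in absolute value by $B_n=\mathbb E[b_n(C)\mid X_n]$. We also write $\Gamma=\sum_\omega\mathbb E[G(\mu_\omega)]$, which depends only on the instance.

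### B.2 Proof of Theorem 2

**Step 1: Reduction to the weights.** Fix $f$ and let $\pi=\psi f$. Define
$$
J_\omega=w_\omega V^\pi_\omega,\qquad J_n=\sum_m\mathbb E[J_m\mid X_n]+B_n\zeta_n .
$$
The weight $w_\omega$ is determined by $X_\omega$, and $\zeta_n$ is determined by $X_n$. Applying (4) conditionally at each terminal node therefore gives
$$
\mathcal R^S(f)\ge\Gamma+\mathbb E[J_{\rm root}].
$$

**Step 2: Backward induction.** We show that, at every node,
$$
J_n\ge w_nL_n,\qquad\text{where } L_n:=V_n^*+\frac{V_n^\pi-V_n^*}{N_n}. \tag{5}
$$
At a terminal node $N_\omega=1$, so (5) is an equality.

Suppose that (5) holds at the children of a routing node $n$. Put
$$
W=\sum_mw_m,\qquad \gamma_m=Q_m^*-V_n^*+\frac{Q_m^\pi-Q_m^*}{N_m}.
$$
Each $w_m$ is determined by $X_n$, so
$$
\sum_m\mathbb E[J_m\mid X_n]\ge WV_n^*+\sum_mw_m\gamma_m .
$$
Moreover, $0\le (Q_m^\pi-V_n^*)/N_m\le\gamma_m\le2B_n$.

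The selected child $k=\pi_n$ maximizes $w_m/N_m$. Since $\sum_mN_m=N_n$, this gives $[w_k]_+/N_k\ge W/N_n$. It follows that
$$
\sum_mw_m\gamma_m\ \ge\ [w_k]_+\gamma_k-2B_n\sum_m[-w_m]_+
\ \ge\ \frac W{N_n}(V_n^\pi-V_n^*)-2B_n\sum_m[-w_m]_+ .
$$
Adding $B_n\zeta_n$ yields $J_n\ge WL_n+B_n|W-w_n|$. Finally, $L_n$ lies between $V_n^*$ and $V_n^\pi$, so $|L_n|\le B_n$. This proves (5).

At the root, (5) and Step 1 give
$$
\mathcal R^S(f)\ge\Gamma+\mathcal R^*+\frac{\mathcal E(\psi f)}N . \tag{6}
$$

**Step 3: Scores for a given policy.** Fix $\pi$. Set $w_m=1$ if $\pi$ reaches $m$, and $w_m=0$ otherwise. This weight is determined by the feature of the parent of $m$, and every $\zeta_n$ vanishes.

At each terminal node, use the equality pair of Lemma 2 for $w_\omega\in\{0,1\}$ and $z=\pi_\omega$. The resulting surrogate risk is $\Gamma+\mathcal R(\pi)$.

At every node, the decision of $\pi$ has a maximal score. An arbitrarily small perturbation makes it the unique maximum. The loss is Lipschitz in the scores, with constant at most a fixed multiple of $\|c\|_\infty$. Therefore
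$$
\inf_{f:\,\psi f=\pi}\mathcal R^S(f)\le\Gamma+\mathcal R^*+\mathcal E(\pi). \tag{7}
$$

**Step 4: Conclusion.** Take the infimum of (7) over $\Pi$, subtract it from (6), and rearrange. ∎

### B.3 Proof of Theorem 3

**Step 1: The instances.** Fix a finitely supported law of $C$ such that, at every terminal node, label 1 has mean cost $0$ and all other labels have mean cost $1$. A deterministic class label gives such a law. So does inverse-propensity weighting in a uniformly randomized trial with these outcomes.

Let $\mathcal P$ consist of the finitely supported instances in which $C$ has this law and is independent of the features. Lemma 1 provides $\lambda>0$ for which (3) holds on $\mathcal P$. Define
$$
\bar S(p)=\mathbb E[S(p,C)]-\inf_{p'\in U}\mathbb E[S(p',C)].
$$
This function is convex and nonnegative. On $\mathcal P$, the excess surrogate risk of a score function $f$ equals $\mathbb E[\bar S(f)]$.

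Fix $\varepsilon\in(0,1)$. Consider the instance in which routing nodes observe nothing and all terminal nodes observe the same bit $Z$, with $\Pr(Z=1)=\varepsilon$.

**Step 2: One policy per terminal node.** Let $\pi^\omega$ route to $\omega$. At $\omega$, it predicts label 1 if $Z=0$ and label 2 if $Z=1$. At every other terminal node, it always predicts label 2.

We have $\mathcal E(\pi^\omega)=\varepsilon$, so $\Delta(\pi^\omega)\le\kappa\lambda\varepsilon$. Hence some score function inducing $\pi^\omega$ has values $p_0^\omega$ at $Z=0$ and $p_1^\omega$ at $Z=1$ such that
$$
(1-\varepsilon)\bar S(p_0^\omega)+\varepsilon\bar S(p_1^\omega)\le(\kappa\lambda+\varepsilon)\varepsilon .
$$
In particular,
$$
\bar S(p_1^\omega)\le\kappa\lambda+\varepsilon,\qquad
\bar S(p_0^\omega)\le(\kappa\lambda+\varepsilon)\frac{\varepsilon}{1-\varepsilon}. \tag{8}
$$
The routing blocks of $p_0^\omega$ and $p_1^\omega$ coincide, because routing nodes do not observe $Z$.

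**Step 3: Averaging.** The average $\frac1N\sum_\omega p_0^\omega$ routes to some terminal node $\nu$. Let
$$
p=\frac1N\Big(p_1^\nu+\sum_{\omega\ne\nu}p_0^\omega\Big)\in U .
$$
This point has the same routing blocks as that average, so it also routes to $\nu$. Each of its $N$ summands predicts label 2 at $\nu$. Since cells are convex, so does $p$.

The constant score function $p$ thus induces a policy with excess risk $1$. By (3), the convexity of $\bar S$ and (8),
$$
\lambda\le\bar S(p)\le\frac{\kappa\lambda+\varepsilon}{N}\Big(1+\frac{(N-1)\varepsilon}{1-\varepsilon}\Big).
$$
Letting $\varepsilon\downarrow0$ gives $\kappa\ge N$. ∎

## Appendix C: Proofs for the Number of Scores

The proof of Theorem 4 examines the surrogate near the uniform label distribution. We work with limits of loss vectors, so no infimum needs to be attained.

### C.1 The Limiting Cells

Write $S(p)=(S_y(p))_{y\in[K]}$. For $q\in\mathbb R_{\ge0}^K$, let $R_z(q)=\inf_{\psi(p)=z}\langle q,S(p)\rangle$.

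Apply Lemma 1 to the finitely supported classification instances, and rescale $S$ so that $\lambda=1$. The instances with a constant feature give, by homogeneity in $q$,
$$
\max_jq_j-q_z\le R_z(q)-\min_jR_j(q)\le\kappa\big(\max_jq_j-q_z\big). \tag{9}
$$
In particular, $R_z(\mathbf 1)=m_0:=\inf_p\langle\mathbf 1,S(p)\rangle$ for every $z$.

Say that a sequence $p_i\in U$ *represents* $s\in\mathbb R^K_0$ if $S(p_i)\to\frac{m_0}K\mathbf 1-s$. Let $D_z$ be the set of points represented by sequences in cell $z$, and let $D=\bigcup_zD_z$. By passing to a subsequence, we see that every represented point lies in $D$. Define
$$
\eta_z(\beta)=\sup_{s\in D_z}\langle\beta,s\rangle,\qquad \eta(\beta)=\max_z\eta_z(\beta).
$$

**Lemma 3 (Limiting cells).**

1. Suppose that finitely many sequences $p_i^k$ represent points $s^k$, and that probability vectors $t_i$ converge to $t$. Then $\sum_kt_i^kp_i^k$ represents $\sum_kt^ks^k$.
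2. The sets $D_z$ and $D$ are nonempty, compact and convex.
3. For every $\beta\in\mathbb R^K$,
$$
\max_j\beta_j-\beta_z\le\eta(\beta)-\eta_z(\beta)\le\kappa\big(\max_j\beta_j-\beta_z\big). \tag{10}
$$

*Proof.* **Part 1.** By convexity, the vector $\sum_kt_i^kS(p_i^k)-S(\sum_kt_i^kp_i^k)$ is nonnegative. Its coordinates sum to at most $\sum_kt_i^k\langle\mathbf 1,S(p_i^k)\rangle-m_0$, which tends to zero.

**Part 2.** Since $S$ is bounded below, any sequence with $\langle\mathbf 1,S(p_i)\rangle\to m_0$ has bounded loss vectors. Hence $D_z$ is nonempty and bounded. A diagonal argument shows that it is closed. Convexity follows from Part 1 and the convexity of the cells and of $U$.

**Part 3.** Adding a multiple of $\mathbf 1$ to $\beta$ leaves (10) unchanged, so assume $\beta\in\mathbb R_0^K$. Representing sequences give
$$
R_z(\mathbf 1+\varepsilon\beta)\le m_0-\varepsilon\eta_z(\beta).
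$$
Conversely, let $p_\varepsilon$ lie in cell $z$ and come within $\varepsilon^2$ of this infimum. For small $\varepsilon$, all weights $1+\varepsilon\beta_y$ lie in $[1/2,2]$. Thus $S(p_\varepsilon)$ is bounded and $\langle\mathbf 1,S(p_\varepsilon)\rangle\to m_0$. Every limit point of $S(p_\varepsilon)$ therefore corresponds to a point of $D_z$, and
$$
\langle\mathbf 1+\varepsilon\beta,S(p_\varepsilon)\rangle\ge m_0+\varepsilon\langle\beta,S(p_\varepsilon)\rangle\ge m_0-\varepsilon\eta_z(\beta)-o(\varepsilon).
$$
So $R_z(\mathbf 1+\varepsilon\beta)=m_0-\varepsilon\eta_z(\beta)+o(\varepsilon)$. Substituting into (9) proves (10). ∎

### C.2 Proof of Theorem 4, Part 1

Suppose that $d\le K-1$ and $\kappa=1$. Interiors and hyperplanes below are taken within $\mathbb R_0^K$.

**Step 1: The limiting cells are translates.** By (10), $\eta_z(\beta)-\beta_z$ does not depend on $z$. Hence $D_z=A+e_z$ for a single compact convex set $A$. Since $D$ is convex, $D=A+\operatorname{conv}\{e_1,\dots,e_K\}$. This set has dimension $K-1$ and is a finite union of translates of $A$. So $A$ has dimension $K-1$ as well.

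**Step 2: For $j\ne z$, the set $D_j$ misses the interior of $D_z$.** Otherwise some $s^0\in D_j$ is the centroid of affinely independent points $s^1,\dots,s^K\in D_z$. Represent $s^0$ by a sequence $p^0_i$ in cell $j$, and represent $s^1,\dots,s^K$ by sequences $p_i^1,\dots,p_i^K$ in cell $z$.

For each $i$, these $K+1$ points of $\mathbb R^d$ have an affine dependence $t_i$ with $\|t_i\|_1=2$. Pass to a subsequence along which $t_i\to t$. The positive and negative parts of $t_i$ are probability vectors that produce the same point of $U$. By Lemma 3, $t$ is an affine dependence of $s^0,\dots,s^K$. Thus $t=\pm(-1,\frac1K,\dots,\frac1K)$.

For large $i$, the vector $t_i$ has the same signs as $t$. Then $p_i^0$ is a convex combination of points in cell $z$, which is a contradiction.

**Step 3: Every coordinate has range at most one on $A$.** Let $a_z=\min_{s\in A}s_z$, and let $F_z$ be the face of $A$ that attains this minimum. The face of $D$ that minimizes $s_z$ is
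$$
F_z+\operatorname{conv}\{e_j:j\ne z\}=\bigcup_{j\ne z}(F_z+e_j).
$$
It follows that $F_z$ has dimension $K-2$.

Every point of $F_z+e_z$ is a limit of points of $D$ with a smaller $z$-th coordinate, and those points lie outside $D_z$. So the closed sets $D_j$ with $j\ne z$ cover $F_z+e_z$. One of them meets it in a set of dimension $K-2$.

By Step 2, a hyperplane separates this $D_j$ from $D_z$. The hyperplane contains their intersection, so it must be $\{s_z=a_z+1\}$. Therefore $a_z\le s_z\le a_z+1$ on $A$.

**Step 4: Contradiction.** Put $r_z(s)=s_z-a_z-1$. On $D_z$, we have $r_z\ge0$ and $r_j\le0$ for $j\neq z$. These inequalities are strict in the interior.

Take interior points $s\in D_1$ and $s'\in D_2$. On the segment between them, $r_j<0$ for all $j\ge3$. The closed sets $D_1$ and $D_2$ therefore cover the segment and share a point on it. At that point $r_1=r_2=0$, which forces
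$$
r_1(s)/r_2(s)=r_1(s')/r_2(s').
$$
Moving $s$ slightly in the direction $e_1-e_3$ keeps it in the interior of $D_1$ and changes only the left side. This is a contradiction. ∎

### C.3 Proof of Theorem 4, Part 2

If $p_i$ represents $s$, then $\rho_\sigma p_i$ represents the corresponding permutation of $s$. Hence $D$ is invariant under permutations. Let $P_a$ be the average of $\rho_\sigma$ over the permutations that fix $a$. We use the standard fact that $\mathbb R_0^K$ is an irreducible representation of the symmetric group.

**Step 1: Ties in the decision scores give ties in the limit.** Every label is predicted by some score, so $v\neq0$. By irreducibility, $v$ is onto. Its kernel is thus an invariant subspace of dimension $d-(K-1)<K-1$.

Suppose that $v_a(p)=v_b(p)$. Let $\tau$ be the transposition of $a$ and $b$, and set $x=P_a(p-\rho_\tau p)$. Then $x$ lies in $\ker v$ and is fixed by the permutations that fix $a$. Its average over all permutations is zero.

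Consequently, $e_{\sigma(a)}\mapsto\rho_\sigma x$ defines an equivariant linear map from $\mathbb R^K$ to $\ker v$ that sends $\mathbf 1$ to zero. If $x\ne0$, this map is injective on $\mathbb R_0^K$, which the dimension of $\ker v$ forbids. So $P_ap=P_a\rho_\tau p$.

Now let $p_i$ represent $s$, with $v_a(p_i)=v_b(p_i)$ for all $i$. By Lemma 3, the point represented by $P_ap_i$ has $a$-th coordinate $s_a$. The point represented by $P_a\rho_\tau p_i$ has $a$-th coordinate $s_b$. Therefore $s_a=s_b$.

**Step 2: On $D_a$, the $a$-th coordinate is largest.** Let $\phi_k=\eta(\mathbf 1_{[k]})/k$. Then $\phi_k\ge0$ and $\phi_K=0$. Also $\phi_1>0$, since otherwise symmetry gives $D=\{0\}$, contrary to (10).

By (10), $\eta_b(e_b)=\eta(e_b)=\phi_1$. Represent a maximizer by a sequence in cell $b$ and apply $P_b$. The resulting sequence has $v_b$ maximal. It represents the point $s^{(b)}$ whose $b$-th coordinate is $\phi_1$ and whose other coordinates are $-\phi_1/(K-1)$.

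Suppose that some $s\in D_a$ had $s_a<s_b$. Mix its representing sequence in cell $a$ with the sequence for $s^{(b)}$, choosing the weights so that $v_a=v_b$. A subsequence represents a point on the segment from $s$ to $s^{(b)}$. At that point the $a$-th coordinate is smaller than the $b$-th, contrary to Step 1.

**Step 3: The set $D$ is wide.** Fix $1\le k<K$. Take a maximizer of $s([k+1])$ over $D$ and average it over the permutations that preserve $[k+1]$. The result equals $\phi_{k+1}$ on $[k+1]$ and is nonpositive elsewhere.

Moving this point slightly toward $s^{(k+1)}$ makes coordinate $k+1$ its unique maximum. By Step 2 and closedness, the point lies in $D_{k+1}$. Applying the lower bound in (10) with $\beta=\mathbf 1_{[k]}$ and $z=k+1$ gives $k\phi_k-k\phi_{k+1}\ge1$. Dividing by $k$ and summing yields $\phi_1\ge H_{K-1}$.

**Step 4: Conclusion.** Take $\beta=e_1-e_2$. Step 2 gives $\eta_2(\beta)\le0$, and the point $s^{(1)}$ gives $\eta(\beta)\ge\frac K{K-1}\phi_1$. The upper bound in (10) with $z=2$ now yields
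$$
2\kappa\ge\frac K{K-1}H_{K-1}.
$$
The resulting bound on $\kappa$ is $9/8$ for $K=3$ and $11/9$ for $K=4$. For $K\ge5$ it exceeds $1$ because $H_4>2$. ∎

### C.4 Proof of Proposition 1

**Part 1.** Let $g_1=0$ and $g_k=-1-H_{k-1}$ for $k\ge2$. This sequence is decreasing, and its partial sums are $W_k=-kH_{k-1}$.

Let $U$ be the convex hull of the permutations of $g$. Use the loss $S(s,c)=\langle c,s\rangle$ and argmax decoding. Translating $U$ along $\mathbf 1$ places it in $\mathbb R^K_0$ without changing any decision or excess risk. The surrogate is therefore label-symmetric with $K-1$ scores.

Fix a conditional mean $\mu_1\le\dots\le\mu_K$, with gaps $\delta_k=\mu_{k+1}-\mu_k$. Summation by parts shows that the conditional excess surrogate risk of $s$ is
$$
\sum_{k<K}\delta_k\big(W_k-s([k])\big),
$$
and every term is nonnegative. If $s_z$ is maximal and $k<z$, then
$$
s([k])\le\tfrac k{k+1}\,s([k]\cup\{z\})\le\tfrac k{k+1}W_{k+1}=W_k-1 .
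$$
So the excess is at least $\mu_z-\mu_1$.

For the reverse bound, use $s=g$ if $z=1$. If $z\ge2$, use
$$
s_1=s_z=-1,\qquad s_k=g_{k+1}\ \ (1<k<z),\qquad s_k=g_k\ \ (k>z).
$$
This is the midpoint of two vertices of $U$, and it is a limit of points in cell $z$. Here $W_k-s([k])$ equals $H_k$ for $k<z$ and $0$ otherwise. Its excess is thus at most $H_{K-1}(\mu_z-\mu_1)$.

These choices depend only on $z$ and the ordering of $\mu$, so they are measurable. Taking expectations gives (3) with $\lambda=1$ and $\kappa=H_{K-1}$.

**Part 2.** Let $U$ consist of the pairs $(s,t)\in[-1,2]^3\times\mathbb R$ with $s_1+s_2+s_3=1$ and
$$
t\le\min\{2s_2+s_3,\ 2-s_3,\ 1-s_1\},\qquad
-t\le\min\{2s_1+s_3,\ 2-s_3,\ 1-s_2\}.
$$
This set has three free coordinates. Use the loss $\langle c,s\rangle$ and decode by the argmax of $(-t,t,s_3)$.

Let $A$ be the hexagon $\mathbb R^3_0\cap[-1,1]^3$. We claim that the points of $U$ at which score $z$ is maximal project onto $A+e_z$.

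If score 2 is maximal, then $t\ge\max\{0,s_3\}$. The constraints give $s_2\ge0$, $s_3\le1$ and $s_1\le1$, so $s\in A+e_2$. The six vertices of $A+e_2$ lift to the feasible points
$$
(1,1,-1;0),\ (0,2,-1;1),\ (-1,2,0;2),\ (-1,1,1;1),\ (0,0,1;1),\ (1,0,0;0),
$$
and score 2 is maximal at each. Label 1 follows by exchanging $s_1$ with $s_2$ and negating $t$.

If score 3 is maximal, then $s_3\ge|t|$. The constraints give $s_2+s_3\ge0$ and $s_1+s_3\ge0$. Hence $s_1,s_2\le1$ and $s\in A+e_3$. The six vertices of $A+e_3$ lift to the feasible points
$$
(1,0,0;0),\ (0,1,0;0),\ (-1,1,1;1),\ (1,-1,1;-1),\ (-1,0,2;0),\ (0,-1,2;0),
$$
and score 3 is maximal at each. The claim follows by convexity.

Each list contains a point at which the maximum is unique, so tie-breaking does not affect the infimum over a cell. That infimum is $\mu_z+\min_{a\in A}\langle\mu,a\rangle=\mu_z-\operatorname{osc}(\mu)$. The second term does not depend on $z$, so the argument of Appendix A.3 gives second-best consistency. ∎
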